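\documentclass[prl,twocolumn,floatfix]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{The}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem*{Def}{Definition}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Past}{\overleftarrow{X}}
\newcommand{\Future}{\overrightarrow{X}}
\newcommand{\Cmu}{C_\mu}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\title{Cryptic Processes and the Product Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a three-line proof of the crypticity expansion of Mahoney, Ellison, and
Crutchfield for stationary processes over a finite alphabet. Given the future,
the probability of the initial causal state is a product of two factors, and
their mean negative logarithms are the expansion's two terms. The proof
subtracts nothing, takes no limit, and never forms the entropy of an infinite
sequence. It therefore applies unchanged to finite and infinite observation
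windows and to any number of causal states, with entropies valued in
$[0,\infty]$.
\end{abstract}

\maketitle

\section{Introduction}

An observer who records everything a process emits from now on may still be
unable to say which state it started in. Where does the missing information go?
Over the first $k$ steps, some candidate state paths merge, and no later
observation can separate them. Others remain distinct but fit the same data.
The crypticity expansion says that the two resulting uncertainties add.

The setting is \emph{computational mechanics} \cite{CY89,SC01}. A stationary
process with symbols $X_t$ in a finite alphabet has, at time $t$, a past
$\Past_t = \ldots X_{t-2} X_{t-1}$ and a future
$\Future_t = X_t X_{t+1} \ldots$. Pasts that give the same prediction form a
\emph{causal state}. As in Ref.~\cite{LSA11}, we identify the state with that
prediction:
\begin{equation}
\St_t = \Pr(\Future_t \in \cdot \,|\, \Past_t) ~.
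\label{eq:state}
\end{equation}
These states and their transitions make up the \emph{$\epsilon$-machine}. The
state entropy $\Cmu = H[\St_0]$ is the \emph{statistical complexity}, and the
part that the future leaves unresolved is the \emph{crypticity} \cite{CEM09}:
\begin{equation*}
\chi = H[\St_0 | \Future_0] ~.
\end{equation*}
When $\Cmu$ is finite, the \emph{excess entropy} $\EE = I[\Past_0;\Future_0]$
equals $\Cmu - \chi$ \cite{SC01}, so a formula for $\chi$ also gives $\EE$.

Mahoney, Ellison, and Crutchfield \cite[Thm.~1]{MEC09} found such a formula.
With $X_0^k = X_0 \ldots X_{k-1}$, it reads:
\begin{equation}
\chi = H[\St_0 | X_0^k, \St_k] + H[\St_k | \Future_0] ~.
\label{eq:expansion}
\end{equation}
Theirs is the only earlier proof of the full identity that we know. In eight
displayed steps, it adds and subtracts the last term, passes to joint entropies,
splits these into four terms, cancels two, and recombines the rest. The canceled
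quantity $H[\Future_k|\St_k]$ is infinite whenever the entropy rate is positive,
so a rigorous reading also needs truncation and a limit. Crutchfield and Ellison
\cite{CE10} discuss this difficulty for a related identity.

Parts of the argument below have close precedents. The version of
Eq.~(\ref{eq:expansion}) in which only $k$ symbols are observed occurs in the
proof of Prop.~3 of Ref.~\cite{MEC09}. Wiesner, Gu, Rieper, and Vedral
\cite[Eq.~(12)]{WGRV11} derive that version by expanding a joint entropy in two
ways. In reaching their Eq.~(8), they also note that later symbols say nothing
more about a state once the next symbol and state are known. This is the case
$k=1$ of the form of shielding we use. They apply the two observations to
separate questions, the limit $k \to \infty$ and the condition $\chi = 0$, and
do not state Eq.~(\ref{eq:expansion}).

Here we obtain Eq.~(\ref{eq:expansion}) from one application of the product rule
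for probabilities. The underlying idea is Shannon's decomposition of a choice
into successive choices \cite{Shan48}: to identify $\St_0$, first identify
$\St_k$, and then the state that led to it. The ingredients are standard. Our
contribution is to arrange them so that no calculation with entropies remains.

\section{k-Crypticity}

We allow $L = \infty$ in $X_0^L$, which then means $\Future_0$. The index $k$ is
always finite. For a finite word $w$, let $\St_t(w)$ be the probability that the
prediction $\St_t$ assigns to futures beginning with $w$. Equalities between
random variables hold almost surely.

Write $p(U|V)$ for the conditional probability, given $V$, of the value that $U$
actually takes. Conditional entropy is the average
\begin{equation}
H[U|V] = \langle -\log_2 p(U|V) \rangle \in [0,\infty] ~,
\label{eq:entropy}
\end{equation}
where $-\log_2 0 = \infty$. This is Shannon's definition for discrete $U$ and
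its usual extension otherwise \cite{Rokh67}. All our variables take values in
standard Borel spaces, so their conditional distributions exist. Given $W$, one
can draw the pair $(U,V)$ by drawing $V$ and then $U$. This is the
\emph{product rule}:
\begin{equation*}
p(U,V|W) = p(U|V,W) \, p(V|W) ~.
\end{equation*}

The following terms come from Ref.~\cite{MEC09}.

\begin{Def}
Call $\chi(k) = H[\St_0 | X_0^k, \St_k]$ the \emph{$k$-cryptic approximation},
and call a process \emph{$k$-cryptic} if $H[\St_k | \Future_0] = 0$.
\end{Def}

Like the original proof, ours rests on two basic properties of causal states
\cite{SC01}. For completeness, we derive both from Eq.~(\ref{eq:state}).

\emph{Unifilarity: $\St_k$ is a function of $(\St_0, X_0^k)$.} On the event
$X_0^k = w$, we have $\St_0(w) > 0$ almost surely, and conditioning on $w$ gives
$\St_k(v) = \St_0(wv)/\St_0(w)$ for every word $v$. These numbers determine
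$\St_k$.

\emph{Shielding: $\St_0$ and $\Future_k$ are independent given
$(X_0^k, \St_k)$.} The variables $\St_0$, $X_0^k$, and $\St_k$ are functions of
$\Past_k$, given which $\Future_k$ has distribution $\St_k$. Averaging over
pasts shows that $\Future_k$ has this same distribution given $(X_0^k, \St_k)$,
whether or not $\St_0$ is also given.

\subsection{The $k$-Cryptic Expansion}

\begin{The}
\label{thm:main}
For every stationary process over a finite alphabet, every integer $k \geq 0$,
and every $L$ with $k \leq L \leq \infty$,
\begin{equation}
H[\St_0 | X_0^L] = \chi(k) + H[\St_k | X_0^L]
\label{eq:main}
\end{equation}
in $[0,\infty]$. In particular, $\chi = \chi(k) + H[\St_k | \Future_0]$.
\end{The}

\begin{proof}
We have:
\begin{align*}
p(\St_0 | X_0^L)
  & = p(\St_0, \St_k | X_0^L) \\
  & = p(\St_0 | X_0^L, \St_k) \, p(\St_k | X_0^L) \\
  & = p(\St_0 | X_0^k, \St_k) \, p(\St_k | X_0^L) ~.
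\end{align*}
The first line is unifilarity, since $X_0^L$ includes $X_0^k$. The second is the
product rule. The third is shielding, since the symbols dropped belong to
$\Future_k$. Now take $-\log_2$ and average.
\end{proof}

Both terms being averaged are nonnegative, so no finiteness assumption is
needed. Some authors define entropies conditioned on $\Future_0$ as limits over
finite $L$. The theorem covers that convention too: let $L \to \infty$ in
Eq.~(\ref{eq:main}), where $\chi(k)$ does not depend on $L$.

The next two corollaries recover the expansion's principal consequences in
Ref.~\cite{MEC09}, with finiteness hypotheses made explicit.

\begin{Cor}
A $k$-cryptic process has $\chi = \chi(k)$. The converse holds if
$\chi < \infty$.
\end{Cor}

\begin{proof}
By Thm.~\ref{thm:main}, $H[\St_k|\Future_0] = 0$ gives $\chi = \chi(k)$. If
$\chi = \chi(k)$ is finite, canceling it gives $H[\St_k|\Future_0] = 0$.
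\end{proof}

\subsection{Convergence}

\begin{Cor}
If $\Cmu < \infty$, then $\chi(k)$ is nondecreasing in $k$ and tends to $\chi$.
\end{Cor}

\begin{proof}
We use the continuity of conditional entropy \cite[\S 5]{Rokh67}: if
$H[U] < \infty$ and an increasing sequence of $\sigma$-algebras $\mathcal{G}_k$
generates $\mathcal{G}$, then $H[U|\mathcal{G}_k] \downarrow H[U|\mathcal{G}]$.
With Thm.~\ref{thm:main} and stationarity, this gives:
\begin{equation*}
\chi - \chi(k) = H[\St_0 | \Future_{-k}]
  \downarrow H[\St_0 | \Past_0, \Future_0] ~.
\end{equation*}
The limit is zero because $\Past_0$ determines $\St_0$.
\end{proof}

\section{Example}

\subsection{Restricted Golden Mean: $2$-Cryptic}

Both factors are visible in the three-state Restricted Golden Mean Process of
Ref.~\cite{MEC09}. With equal probabilities, state $A$ either emits $1$ and stays
or emits $0$ and moves to $B$. State $B$ emits $1$ and moves to $C$, and $C$
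emits $1$ and moves to $A$. The stationary distribution on $(A,B,C)$ is
$(\frac12,\frac14,\frac14)$. Bayes' rule gives the state distributions
conditioned on the whole future:
\begin{equation*}
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c}
\text{Future} & \text{Probability} & \St_0 & \St_1 \\ \hline
0\ldots  & \frac14 & (1,0,0) & (0,1,0) \\
10\ldots & \frac14 & (\frac12,0,\frac12) & (1,0,0) \\
11\ldots & \frac12 & (\frac14,\frac12,\frac14) & (\frac12,0,\frac12)
\end{array}
\end{equation*}
Take $k = 1$. On the symbol $1$, the paths from $A$ and $C$ merge. Their odds
then remain even whatever follows, as the last two rows show. So the proof's
first factor is $\frac12$ on the event $\{X_0 = 1, \St_1 = A\}$, which has
probability $\frac12$, and is $1$ elsewhere. Hence $\chi(1) = \frac12$ bit. The
second factor is read from the last column and gives
$H[\St_1|\Future_0] = \frac12$ bit. Their sum agrees with the value from the
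$\St_0$ column: $\chi = \frac14 \cdot 1 + \frac12 \cdot \frac32 = 1$ bit.

\section{Conclusion}

The crypticity expansion is the average of an identity that holds for almost
every realization. Unifilarity lets the later state be inserted, the product
rule splits the probability in two, and shielding removes the distant symbols
from one factor. Each is used once. Since the future appears only as a
condition, its entropy never enters, and the same three lines serve for every
window of at least $k$ symbols and for any number of causal states.

\end{document}
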